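# Learning from Corroborative Detail: The Impact of Message Length on Word-of-Mouth Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jackson, Malladi and McAdams show that a person learns nothing from distant word-of-mouth sources if she is at all unsure about the bias with which messages mutate. Their messages make a single claim. We ask how many claims a message must make for learning to resume. Sources are spread over a tree of depth $T$, distances are unobserved, and every claim has its own unknown bias. Above a new threshold on breadth, one claim teaches nothing but two unrelated claims reveal the truth. Below that threshold, nothing is learned until the number of claims is of order $T$. At that scale we find the Bayesian's limiting belief exactly. It is the belief she would hold if a platform capped depth, labeled each message with its distance, and disclosed the bias. The effective cap solves an explicit maximization problem and rises in jumps as messages lengthen.

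> *One eyewitness is worth more than ten who tell what they have heard.*
> Plautus, *Truculentus*

> *Merely corroborative detail, intended to give artistic verisimilitude to an otherwise bald and unconvincing narrative.*
> W. S. Gilbert, *The Mikado*

## 1 Introduction

A rumor rarely says just one thing. A report on a medical trial says whether the treatment worked, but also who ran the trial, who took part, and what the side effects were. Each detail can be garbled in retelling. The listener may care only about the first, and she usually cannot see how many retellings separate her from the source. Do the other details help her? How many does she need?

We study these questions in the model of Jackson, Malladi and McAdams (2020), henceforth JMM. There, one-bit messages mutate and are dropped as they travel. Any uncertainty about the ratio of the two mutation rates defeats learning from long chains, which leads JMM to propose caps on the depth or breadth of the network. We leave their network alone and let each message make $L$ claims. The claims concern independent facts and have independent, unknown biases, so one claim says nothing about the truth or the bias of another. Claims in the same message share only the distance they have traveled.

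Two parameters govern the answer. The effective breadth $\lambda$ is the factor by which the number of received messages grows with each level of depth. The fidelity $M$ is the factor by which a claim's dependence on the truth shrinks at each retelling. With known mutation rates, JMM's threshold for learning is $\lambda=M^{-2}$.

First, we show that a second threshold appears at $\lambda=M^{-4}$. Above it, adding one unrelated claim takes the learner from learning nothing to learning the truth. Below it, she learns nothing from any number of claims that is small relative to the depth $T$.

Next, we determine what she learns below this threshold when $L$ is proportional to $T$. This is our main result. She identifies every message that originated within a certain distance, and learns nothing further about the truth from the rest. That distance grows like the logarithm of $L/T$. Long messages thus let a listener impose a depth cap for herself.

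Finally, we characterize when long messages deliver full learning. The table summarizes what is learned as $T\to\infty$.

| Effective breadth | $L=1$ | $L\ge2$, $L/T\to0$ | $L/T\to\alpha\in(0,\infty)$ | $L/T\to\infty$ |
|---|---|---|---|---|
| $1<\lambda<M^{-2}$ | nothing | nothing | as under a cap $t^*(\alpha)$ | part of the truth |
| $M^{-2}\le\lambda<M^{-4}$ | nothing | nothing | as under a cap $t^*(\alpha)$ | the truth |
| $\lambda>M^{-4}$ | nothing | the truth | the truth | the truth |

**Some Background and Earlier Work.** The closest work is JMM and its two successors. Jackson, Malladi and McAdams (2022) develop the analysis of caps. Jackson, Malladi and McAdams (2026) develop the impossibility result, and observe in their Section 3.4 that a learner can do better if she is close to all sources or can track distances. Our learner has neither advantage. Acemoglu, Chernozhukov and Yildiz (2016) study a related failure of identification under uncertainty about signal distributions.

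Inferring the reliability of reports from their agreement goes back at least to Dawid and Skene (1979). Kawase, Kuroki and Miyauchi (2019) use agreement to extract a few experts from a crowd, and Valiant's (1988) light bulb problem asks for one correlated pair among many random strings. Our rule for short messages is a one-factor covariance argument of the kind used by Bonald and Combes (2017). The fourth power in our threshold is akin to the $n^{-1/4}$ rate for mixtures in Chen (1995).

Lee, Pernice, Rajaraman and Zadik (2025) show that a planted subgraph is recovered in discrete layers, and our effective cap is an analogue of their decomposition. One step of our proof adapts the soft-covering argument of Wyner (1975) and Steinberg (1998). What differs here is the background. It consists of exponentially many messages, each slightly informative and all subject to the same unknown biases. We show when that background can be replaced by pure noise.

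## 2 A Model of Noisy Transmission with Many Claims

The network is that of JMM's Section 4. The learner is the root of a tree of depth $T$ with $d^t$ nodes at distance $t$. Each node is a source with probability $r\in(0,1]$, and a message survives each step with probability $p\in(0,1)$. Messages are relayed independently. The numbers $n_t$ of messages received from each distance are therefore independent, with
$$n_t\sim\text{Binomial}(d^t,\,rp^t).$$
We put $\lambda=pd$ and assume $\lambda>1$, so that most messages come from far away.

There are $L=L(T)$ independent states $\omega_1,\dots,\omega_L\in\{0,1\}$, each equal to 1 with probability $\theta\in(0,1)$. A message makes one claim about each. At each step, claim $i$ independently mutates from 0 to 1 with probability $(1-M)\rho_i$ and from 1 to 0 with probability $(1-M)(1-\rho_i)$. Thus $M\in(0,1)$ is one minus the sum of the mutation rates, as in JMM, and the *bias* $\rho_i$ determines their ratio.

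The biases are independent of each other and of the states and counts. They have a common density $f$, which has bounded variation and vanishes outside $[\kappa,1-\kappa]$ for some $\kappa>0$. Its support may be arbitrarily narrow.

Message $j$ has distance $t_j$, *fidelity* $a_j=M^{t_j}$, and content $(s_{j1},\dots,s_{jL})$. Given the states, biases and distances, all the $s_{ji}$ are independent, and induction on distance gives
$$\Pr(s_{ji}=1)=\rho_i+a_j(\omega_i-\rho_i).\tag{1}$$

The learner knows the model but sees only the unordered collection $I_T$ of contents. By symmetry it is enough to study her belief about the first state,
$$b_T=\Pr(\omega_1=1\mid I_T).$$
We realize the models for all $T$ and $L$ on one infinite tree with infinitely many claims. The symbol $\operatorname{Plim}$ denotes the limit in probability as $T\to\infty$.

## 3 Learning from Short Messages

### 3.1 The Impossibility of Learning from One Claim

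JMM's impossibility result places every source at distance $T$. It continues to hold when some sources are nearby but cannot be recognized.

**Proposition 1.** *If $L=1$, then $\operatorname{Plim} b_T=\theta$ for every $\lambda>1$.*

Proofs are collected in the Appendix.

The truth moves the frequency of 1's by an exponentially small amount. The learner cannot tell this from a small change in the bias.

### 3.2 Learning from Two Claims

**Proposition 2.** *If $\lambda>M^{-4}$ and $L\ge2$, then $\operatorname{Plim} b_T=\omega_1$.*

A message that has traveled slightly less far is slightly more accurate on both claims. This creates a covariance across messages of order
$$(\omega_1-\rho_1)(\omega_2-\rho_2)M^{2T},$$
which no change in the biases can imitate. The frequencies reveal the biases, and the covariance then reveals both states. Sampling error is of order $\lambda^{-T/2}$, so the covariance is visible when $\lambda M^4>1$. With three claims, the proof gives a rule that uses no parameter of the model.

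Variation in distance is essential. If all sources were equally far away, the claims would be independent and extra claims would be useless.

## 4 Overcoming Bias without Restricting Communication

When $\lambda<M^{-4}$, the covariance is lost in sampling error. The learner must instead find the few nearby messages among roughly $\lambda^T$ others.

### 4.1 An Effective Cap on Depth

We first measure how far a finite set $S$ of messages stands out from noise. Let $Q_\rho$ be the Bernoulli($\rho$) law. For fidelities $a=(a_j)_{j\in S}$ and reports $y\in\{0,1\}^S$ on a single claim, define
$$R_a^x(y\mid\rho)=\prod_{j\in S}\Big(1-a_j+a_j\frac{\mathbf 1\{y_j=x\}}{Q_\rho(y_j)}\Big),\qquad R_a=\theta R_a^1+(1-\theta)R_a^0.$$
By (1), $R_a$ is the likelihood ratio of the reports against independent draws from $Q_\rho$. We write $R_S$ when $a$ consists of the true fidelities. The *corroboration* in $S$ is
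$$K(S)=\mathbb E\log R_S,\qquad K(\emptyset)=0.$$
The expectation is over one claim's state, bias and reports, with distances held fixed.

Evaluated at the first claim, $\beta_S=\theta R_S^1/R_S$ is the belief of someone who knows $\rho_1$ and sees the messages in $S$ with their distances. Let $S_t$ be the set of messages from distance at most $t$, and put $\beta_t=\beta_{S_t}$. This is the belief under a platform that caps depth at $t$, labels distances, and discloses the bias. The $\beta_t$ form a bounded martingale with $\beta_0=\theta$, and we call its limit $\beta_\infty$.

For $\alpha\ge0$, consider the objective
$$\Phi_\alpha(S)=\alpha K(S)-|S|\log\lambda.\tag{2}$$

**Lemma 1.** *There are a countable set $\mathcal E\subset(0,\infty)$ and a constant $C$, both nonrandom, such that the following hold for every realization of the counts and every $\alpha\in[0,\infty)\setminus\mathcal E$.*

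1. *Among finite sets of messages, $\Phi_\alpha$ has a unique maximizer $S^*(\alpha)$.*
2. *This maximizer equals $S_{t^*(\alpha)}$ for some $t^*(\alpha)\ge0$, and it is nondecreasing in $\alpha$.*
3. *For $\alpha\ge1$, one can take $\big|t^*(\alpha)-\log\alpha/\log(M^{-2})\big|\le C$.*

Our main result is that $t^*(\alpha)$ describes the Bayesian exactly.

**Proposition 3.** *Suppose that $1<\lambda<M^{-4}$.*

1. *If $L/T\to\alpha\in[0,\infty)\setminus\mathcal E$, then $\operatorname{Plim} b_T=\beta_{t^*(\alpha)}$. In particular, $\operatorname{Plim} b_T=\theta$ if $L/T\to0$.*
2. *If $L/T\to\infty$, then $\operatorname{Plim} b_T=\beta_\infty$.*

To see why (2) is the right objective, note that a set $S$ accumulates a log likelihood ratio of about $LK(S)$. It competes with about $\lambda^{T|S|}$ other sets of its size, some of which look convincing by chance. Each message must therefore pay a search cost of $T\log\lambda$.

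Messages are complements in this search, since each one found makes the others easier to recognize. This is why they are found in whole layers. Learning starts with a jump at
$$\alpha_c=\inf_{t:\,S_t\ne\emptyset}\frac{|S_t|\log\lambda}{K(S_t)},$$
which depends on the realized numbers of nearby sources. For $\alpha<\alpha_c$ the learner gains nothing, even if she holds several first-hand reports.

### 4.2 Full Learning from Long Messages

**Proposition 4.**

1. *If $\lambda<M^{-2}$, then $0<\beta_\infty<1$ almost surely, and no choice of $L(T)$ gives $\operatorname{Plim} b_T=\omega_1$.*
2. *If $M^{-2}\le\lambda<M^{-4}$, then $\operatorname{Plim} b_T=\omega_1$ if and only if $L/T\to\infty$.*
3. *If $M^{-2}<\lambda<M^{-4}$, let $e(\alpha)$ be the probability, given the counts, that the best guess based on $\beta_{t^*(\alpha)}$ is wrong. Almost surely, as $\alpha\to\infty$ outside $\mathcal E$,*
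$$-\log e(\alpha)=\Theta(\alpha^\gamma),\qquad \gamma=\frac{\log(\lambda M^2)}{\log(M^{-2})}\in(0,1).$$

In the middle range of breadths, $T$ is therefore a threshold for learning in JMM's sense, with message length in place of the number of chains. Lengths of higher order reveal the truth, and lengths of lower order reveal nothing.

All three ranges arise at moderate degrees. JMM's numerical example has $p=0.2$ and $M=0.87$, which puts our two thresholds at $d\approx6.6$ and $d\approx8.7$. At degree 6, no length suffices for full learning. At degrees 7 and 8, length must outgrow depth. At degree 9, two claims suffice. With two-claim messages, reducing the degree from 9 to 8 takes a Bayesian from full learning to none.

## 5 Concluding Remarks

Details that are irrelevant to a decision can still show how far a message has traveled. In broad networks, one such detail overcomes uncertainty about bias. In narrower ones, the number needed is proportional to depth, and the listener behaves as if depth had been capped. This points to another content-neutral policy for platforms: forwarding whole reports instead of headlines.

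We have not treated the boundary $\lambda=M^{-4}$ or the values $\alpha\in\mathcal E$. The results also rely on independent mutation across claims and on dropping that does not depend on content. Relayers who rewrite many details in a coordinated way could manufacture corroboration, and the analysis does not cover them.

## Appendix: Proofs

We write TV for total variation distance and use three elementary facts.

**(F1)** Suppose that two laws of $(\omega_1,X)$ are within $\varepsilon$ in TV, and have posterior functions $\phi$ and $\phi^\circ$. Then $\mathbb E|\phi(X)-\phi^\circ(X)|\le2\varepsilon$ under the first law. Indeed, the variable $\operatorname{sign}(\phi(X)-\phi^\circ(X))\,(\omega_1-\phi^\circ(X))$ lies in $[-1,1]$. Its mean is $\mathbb E|\phi-\phi^\circ|$ under the first law and zero under the second.

**(F2)** If $X$ is a function of $X'$ and $\hat\beta$ is a function of $X$, then Jensen's inequality gives
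$$\mathbb E|\Pr(\omega_1=1\mid X)-\hat\beta|\le\mathbb E|\Pr(\omega_1=1\mid X')-\hat\beta|.$$

**(F3)** Almost surely $n_t/(r\lambda^t)\to1$, by Chebyshev's inequality and the Borel–Cantelli lemma.

**Proof of Proposition 2.** Condition on the states, the biases, and counts satisfying (F3). Put $v_i=\omega_i-\rho_i$. The number $N$ of received messages is of order $\lambda^T$. Let $\bar s_i$ be the sample mean of claim $i$, and let $\hat C_{12}=N^{-1}\sum_js_{j1}s_{j2}-\bar s_1\bar s_2$.

Let $G=T-t_j$ for a uniformly chosen received message $j$. Each of the three averages in $\hat C_{12}$ has variance at most $1/N$, so (1) gives
$$\bar s_i=\rho_i+v_iM^T\,\mathbb E[M^{-G}]+O_P(N^{-1/2}),$$
$$\hat C_{12}=v_1v_2M^{2T}\operatorname{Var}(M^{-G})+O_P(N^{-1/2}).$$

By (F3), $\Pr(G=g)$ converges to $(1-1/\lambda)\lambda^{-g}$ and is bounded by a constant times $\lambda^{-g}$. Since $\lambda M^2>1$, dominated convergence shows that $\mathbb E[M^{-G}]$ is bounded and that $\operatorname{Var}(M^{-G})\to\sigma^2>0$, where $\sigma^2$ depends only on $\lambda$ and $M$. Since $\lambda M^4>1$, we have $N^{-1/2}=o(M^{2T})$. Therefore
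$$\operatorname{Plim}\bar s_i=\rho_i,\qquad \operatorname{Plim}\frac{\hat C_{12}}{\sigma^2M^{2T}}=v_1v_2.$$

As $(\omega_1,\omega_2)$ varies, $v_1v_2$ takes the values
$$\rho_1\rho_2,\qquad(1-\rho_1)(1-\rho_2),\qquad-\rho_1(1-\rho_2),\qquad-(1-\rho_1)\rho_2.$$
These are distinct unless $\rho_1=\rho_2$ or $\rho_1+\rho_2=1$, which has probability zero. Choosing the closest value, with $\bar s_i$ in place of $\rho_i$, thus recovers $\omega_1$ with probability tending to one. By (F2) with $X'=(I_T,\omega_1)$, we get $\operatorname{Plim} b_T=\omega_1$.

With three claims, $\hat C_{13}/\hat C_{23}\to v_1/v_2$ in probability. The four values of this ratio are distinct outside the same null event. This gives a rule that uses no parameters. ∎

**Proof of Lemma 1.** Let $D(x\|\rho)$ be the relative entropy between Bernoulli laws. Given $\rho$ and the reports in $S$, a further message $j$ reports 1 with probability $\rho+a_j(\beta_S-\rho)$. Hence
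$$\Delta_j(S):=K(S\cup\{j\})-K(S)=\mathbb E\,D\big(\rho+a_j(\beta_S-\rho)\,\big\|\,\rho\big).$$
The function $D(\cdot\|\rho)$ is convex with minimum zero at $\rho$. So $\Delta_j(S)$ is nonnegative and nondecreasing in $a_j$. It is also nondecreasing in $S$, by Jensen's inequality and the martingale property of beliefs. Thus $\Phi_\alpha$ is supermodular.

The standard bounds $2(x-\rho)^2\le D(x\|\rho)\le(x-\rho)^2/(\rho(1-\rho))$, together with $\mathbb E[\beta_S\mid\rho]=\theta$, give
$$c_1a_j^2\le\Delta_j(S)\le c_2a_j^2,\qquad c_1=2\,\mathbb E(\theta-\rho)^2>0,\quad c_2=\frac1{\kappa(1-\kappa)}.$$
Let $t_-$ be the largest $t\ge1$ with $\alpha c_1M^{2t}>\log\lambda$, and $t_+$ the largest with $\alpha c_2M^{2t}\ge\log\lambda$. Each is zero if there is no such $t$. Adding a message with $t_j\le t_-$ strictly raises $\Phi_\alpha$, and so does deleting one with $t_j>t_+$. Hence maximizers exist, and all lie between $S_{t_-}$ and $S_{t_+}$.

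If $S\ne S'$ are maximizers, supermodularity makes their union and intersection maximizers. Then
$$\alpha\,[K(S\cup S')-K(S\cap S')]=|S\triangle S'|\log\lambda.$$
As $K$ depends only on a finite list of distances, this confines $\alpha$ to a nonrandom countable set $\mathcal E\subset(0,\infty)$. This proves part 1.

Suppose that $j\in S^*$, $j'\notin S^*$ and $t_{j'}\le t_j$. Then
$$\alpha\Delta_{j'}(S^*)\ge\alpha\Delta_j(S^*\setminus\{j\})\ge\log\lambda.$$
So $S^*\cup\{j'\}$ is another maximizer, a contradiction. Hence $S^*=S_{t^*}$ for some $t^*\in[t_-,t_+]$, which also proves part 3.

Finally, let $\alpha<\alpha'$ have different maximizers $S$ and $S'$. Adding the two optimality inequalities gives $K(S')>K(S)$. The sets are nested and $K$ is nondecreasing, so $S\subset S'$. ∎

Propositions 1 and 3 rest on two further lemmas. Fix a distance $h$. Call a message *near* if $t_j\le h$ and *far* otherwise. There are at most $k=\sum_{t=1}^h d^t$ near messages, and the expected number of far messages is $\Lambda=\sum_{h<t\le T}r\lambda^t$. For a vector $\rho$, let $Q_\rho$ denote the product of the laws $Q_{\rho_i}$.

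In the *auxiliary model*, the far messages are replaced by a Poisson($\Lambda$) number of independent draws from $Q_\rho$. Given $\rho$, these are independent of the states and the near messages.

To compare the two models, put $w_t=r\lambda^t/\Lambda$ for $h<t\le T$, and define
$$m_u=\sum_tw_tM^{ut},\qquad\rho_i'=\rho_i+m_1(\omega_i-\rho_i).$$
Since $w_t\le\lambda^{t-T}$,
$$m_u\le T\max\{1/\lambda,\,M^u\}^T.\tag{3}$$
Let $Z$ consist of the near messages with their distances and the unordered far messages.

**Lemma 2.** *Suppose that $L=1$, or that $\lambda M^4<1$ and $L=O(T)$. For every sufficiently large $h$, the law of $(\omega,\rho',Z)$ in the original model and the law of $(\omega,\rho,Z)$ in the auxiliary model are within $p^h/(1-p)+o(1)$ in TV.*

**Proof.** We pass from one law to the other in four steps.

*Step 1: Poisson counts.* The TV distance between Binomial$(n,q)$ and Poisson$(nq)$ is at most $q$ (Barbour and Hall, 1984). Making the far counts Poisson therefore costs at most $\sum_{t>h}rp^t\le p^h/(1-p)$. Given $(\omega,\rho)$, the far messages are now a Poisson($\Lambda$) number of independent draws from $\bar P=\sum_tw_tP_t$, where $P_t$ is the law of a message from distance $t$.

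*Step 2: replacing $\bar P$ by $Q_{\rho'}$.* Put
$$\delta_t=M^t-m_1,\qquad\xi_i(y)=\frac{(\omega_i-\rho_i)(y_i-\rho_i')}{\rho_i'(1-\rho_i')}.$$
By (1), $P_t/Q_{\rho'}=\prod_i(1+\delta_t\xi_i)$, and so
$$\frac{\bar P}{Q_{\rho'}}=\sum_{J\subseteq\{1,\dots,L\}}\Big(\sum_tw_t\delta_t^{|J|}\Big)\prod_{i\in J}\xi_i.$$

Under $Q_{\rho'}$ the $\xi_i$ are independent with mean zero. Their variances are at most a constant $c$ that does not depend on $h$ or $T$, because $\rho'_i$ is at least $(1-M)\kappa$ away from 0 and 1.

The terms with $|J|=1$ vanish, since $\sum_tw_t\delta_t=0$. For $u\ge2$ we have $|\sum_tw_t\delta_t^u|\le m_2M^{h(u-2)}$, since $|\delta_t|\le M^h$ and $\sum_tw_t\delta_t^2\le m_2$. Orthogonality gives
$$\chi^2(\bar P\,\|\,Q_{\rho'})\le\sum_{u=2}^L\binom Lu c^um_2^2M^{2h(u-2)}\le(cLm_2)^2\exp(cLM^{2h}).$$
If $L=1$, this divergence is zero. Otherwise, (3) and $\Lambda\le T\lambda^T$ give
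$$\Lambda\chi^2\le c^2L^2T^3\max\{1/\lambda,\,\lambda M^4\}^T\exp(cLM^{2h}).$$
For large $h$ this tends to zero, uniformly in $(\omega,\rho)$.

The relative entropy between the two Poisson samples is at most $\Lambda\chi^2$. By Pinsker's inequality, the replacement costs $o(1)$.

*Step 3: near messages.* Replacing $\rho$ by $\rho'$ in (1) changes each probability by at most $m_1$. Doing so for all near messages costs at most $kLm_1$, which is $o(1)$ by (3).

*Step 4: the prior.* Now $Z$ is generated from $(\omega,\rho')$ exactly as the auxiliary model generates it from $(\omega,\rho)$. It remains to compare the laws of these two pairs.

Given $\omega_i$, we have $\rho'_i=\psi(\rho_i)$ with $\psi(x)=x+m_1(\omega_i-x)$. Once $m_1<\kappa$, the $L^1$ distance between the densities of $\rho_i'$ and $\rho_i$ is
$$\int_0^1|f(x)-(1-m_1)f(\psi(x))|\,dx\le m_1+2m_1V_f,$$
where $V_f$ is the total variation of the function $f$. The inequality holds because $|f(x)-f(\psi(x))|$ is at most the variation of $f$ on $[x-m_1,x+m_1]$. Summing over claims, the cost is $O(Lm_1)=o(1)$. ∎

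**Lemma 3.** *Let $L/T\to\alpha\in[0,\infty)\setminus\mathcal E$ and $h\ge t_+$, with $t_+$ as in the proof of Lemma 1. In the auxiliary model, the learner's belief $b_T^\circ$ satisfies $\mathbb E|b_T^\circ-\beta_{S^*}|\to0$.*

**Proof.** Since $h\ge t_+$, the set $S^*$ is the unique maximizer of $\Phi_\alpha$ among sets of near messages. We show that the learner can approximate $\beta_{S^*}$, and that the belief of a better-informed observer also approaches $\beta_{S^*}$. The lemma then follows from (F2). The near counts take finitely many values, and we condition on them.

*Part 1: the learner can approximate $\beta_{S^*}$.* Let $N$ be the number of messages, so that $T^{-1}\log N\to\log\lambda$ in probability. By Chebyshev's inequality and a union bound, the sample means satisfy
$$\max_i|\bar s_i-\rho_i|\le N^{-1/3}$$
with probability tending to one.

Fix $\eta>0$ and a finite grid $\Gamma\subset(0,1)$. The learner chooses a set $A$ of at most $k$ messages and fidelities $a\in\Gamma^A$ to maximize the score
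$$\sum_{i=1}^L\log R_a\big((s_{ji})_{j\in A}\mid\bar s_i\big)-(1+\eta)|A|\log N.$$
Each $\log R_a$ is Lipschitz in the bias on $[\kappa/2,1-\kappa/2]$. Replacing $\bar s_i$ by $\rho_i$ therefore changes all scores by $O(LN^{-1/3})=o(1)$. We analyze the scores after this replacement.

Suppose that $A$ contains $u\ge1$ far messages. Divide $\prod_iR_a$ by the same product with the far messages deleted. Given $N$, $\rho$ and the near messages, this ratio has mean one. By Markov's inequality, it exceeds $N^{(1+\eta/2)u}$ with probability at most $N^{-(1+\eta/2)u}$.

There are $O(N^u)$ such choices of $(A,a)$. So, with probability tending to one, deleting the far messages raises every such score by at least $(\eta/2)\log N$. The chosen set thus contains only near messages.

For each of the finitely many remaining choices, the law of large numbers shows that the score divided by $T$ converges in probability to
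$$\alpha\,\mathbb E\log R_a-(1+\eta)|A|\log\lambda.$$
This also holds for $\alpha=0$, because the summands are bounded.

Nonnegativity of relative entropy gives $\mathbb E\log R_a\le K(A)$, with equality at the true fidelities. Moreover, $\mathbb E\log R_a$ is continuous in $a$. Hence, if $\Gamma$ is fine enough and $\eta$ small enough, the chosen set is $S^*$ with probability tending to one. One choice of $(\Gamma,\eta)$ works for all values of the near counts, so the learner need not know them.

If $S^*$ is empty, she reports $\theta$. Otherwise $\alpha>0$, so $L\to\infty$. For each $j\in S^*$, (1) and the law of large numbers give
$$\hat a_j:=\frac{\sum_i(s_{ji}-\bar s_i)(\theta-\bar s_i)}{\sum_i(\theta-\bar s_i)^2}\to a_j$$
in probability. She substitutes the $\hat a_j$ and $\bar s_1$ into the formula for $\beta_{S^*}$ and truncates to $[0,1]$. The result $\hat\beta$ is a function of $I_T$ with $\mathbb E|\hat\beta-\beta_{S^*}|\to0$.

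*Part 2: a better-informed observer learns no more.* Let $B$ be the set of near messages outside $S^*$. Tell the observer the near counts, the biases, and the messages in $S^*$ with their distances. If $B$ is empty, the remaining messages are uninformative and his belief is $\beta_{S^*}$.

Otherwise, form one list for each $j\in B$. Put message $j$ in its list, assign each far message independently to a uniformly chosen list, and shuffle each list. The list sizes $z_j$ satisfy $T^{-1}\log z_j\to\log\lambda$ in probability. Put $z_U=\prod_{j\in U}z_j$.

Let $H$ consist of what the observer has been told and the list sizes, so that $\Pr(\omega_1=1\mid H)=\beta_{S^*}$. He also sees the lists, and can therefore reconstruct $I_T$.

For $U\subseteq B$, let $\ell_U$ be the density of the messages in $U$ given $(H,\omega_1)$, relative to independent draws from $Q_\rho$. It is a product over claims. The first factor is bounded above and away from zero, and the others are $R_{S^*\cup U}/R_{S^*}$. For nonempty $U$, evaluating at the actual messages gives
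$$T^{-1}\log\ell_U\to\alpha\,[K(S^*\cup U)-K(S^*)]<|U|\log\lambda$$
in probability. The inequality holds because $S^*$ is the unique maximizer.

Hence, for some $\zeta>0$, the actual messages satisfy
$$\ell_U\le e^{-\zeta T}z_U\quad\text{for all nonempty }U\subseteq B\tag{4}$$
with probability tending to one. Let $\varepsilon_T$ be the probability that (4) fails given $(H,\omega_1)$, so that $\mathbb E\,\varepsilon_T\to0$. Let $\tilde\ell$ be $\ell_B$ times the indicator of (4).

Condition on $(H,\omega_1)$. Let $\mathbb Q$ be the law under which all list entries are independent draws from $Q_\rho$. A *selection* picks one position from each list. The true density $W$ of the lists relative to $\mathbb Q$ is the average of $\ell_B$ over selections. Let $\tilde W\le W$ be the corresponding average of $\tilde\ell$. Then $\mathbb E_{\mathbb Q}\tilde W=1-\varepsilon_T$.

Take two selections, with contents $y$ and $y'$, whose positions agree exactly on $U$. If $U$ is empty, they are independent under $\mathbb Q$. Otherwise, integrating out the unshared entries of $y'$ gives
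$$\mathbb E_{\mathbb Q}[\tilde\ell(y)\tilde\ell(y')]\le\mathbb E_{\mathbb Q}[\tilde\ell(y)\,\ell_U(y_U)]\le e^{-\zeta T}z_U.$$
Such pairs make up at most a fraction $1/z_U$ of all pairs. Summing over $U$ gives $\operatorname{Var}_{\mathbb Q}\tilde W\le2^ke^{-\zeta T}$, and therefore
$$\mathbb E_{\mathbb Q}|W-1|\le2\varepsilon_T+2^{k/2}e^{-\zeta T/2}.$$

Averaging over $(H,\omega_1)$, the joint law of $\omega_1$, $H$ and the lists is within $o(1)$ in TV of the law under which the lists are drawn from $\mathbb Q$. Under that law the observer's belief is $\beta_{S^*}$. By (F1), his actual belief differs from $\beta_{S^*}$ by $o(1)$ in mean. ∎

**Proof of Propositions 1 and 3.** We treat Proposition 1, where $\alpha=0$ and $S^*=\emptyset$, together with part 1 of Proposition 3. Take $h$ large enough for Lemmas 2 and 3. Let $\varepsilon=p^h/(1-p)$, and let $\phi^\circ$ be the learner's posterior function in the auxiliary model.

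Lemma 2 and (F1) give, in the original model,
$$\mathbb E|b_T-\phi^\circ(I_T)|\le2\varepsilon+o(1).$$
Let $\beta'$ be $\beta_{S^*}$ computed with $\rho'_1$ in place of $\rho_1$. Then $|\phi^\circ(I_T)-\beta'|$ is a function of $(\rho',Z)$ with values in $[0,1]$. Lemmas 2 and 3 therefore give
$$\mathbb E|\phi^\circ(I_T)-\beta'|\le\varepsilon+o(1).$$
Also $|\beta'-\beta_{S^*}|=O(m_1)=o(1)$. Hence
$$\limsup_{T\to\infty}\mathbb E|b_T-\beta_{S^*}|\le\frac{3p^h}{1-p}.$$
The left side does not depend on $h$, so it is zero.

For part 2, fix $\alpha\in(0,\infty)\setminus\mathcal E$, and let $b_T^\alpha$ be the belief based on the first $\lceil\alpha T\rceil$ claims. For large $T$ it is a function of $I_T$. An observer who knows all biases and sees every message in the infinite tree with its distance has belief $\beta_\infty$. By (F2) and part 1,
$$\mathbb E|b_T-\beta_\infty|\le2\,\mathbb E|b_T^\alpha-\beta_\infty|\to2\,\mathbb E|\beta_{t^*(\alpha)}-\beta_\infty|.$$
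By Lemma 1, $t^*(\alpha)\to\infty$ as $\alpha\to\infty$. The right side then tends to zero by bounded convergence. ∎

**Proof of Proposition 4.** Condition on the counts and on $\rho_1$. Under the two values of $\omega_1$, the report $s_{j1}$ has Bernoulli laws whose means differ by $a_j$ and stay at least $(1-M)\kappa$ away from 0 and 1. The Hellinger affinity $\sum_y\sqrt{P(y)P'(y)}$ of these two laws is therefore $\exp(-\Theta(a_j^2))$, uniformly in $\rho_1$. Affinities multiply, so the reports in $S_t$ have affinity
$$A_t=\exp\Big(-\Theta\Big(\sum_{u\le t}n_uM^{2u}\Big)\Big).\tag{5}$$
By (F3), $\lim_tA_t>0$ exactly when $\lambda M^2<1$.

Kakutani's (1948) theorem says that two product measures with equivalent factors are equivalent if the product of the affinities is positive, and mutually singular otherwise. Thus, almost surely, $0<\beta_\infty<1$ if $\lambda M^2<1$, and $\beta_\infty=\omega_1$ if $\lambda M^2\ge1$.

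For part 1, expected posterior variance falls with information, so
$$\mathbb E[b_T(1-b_T)]\ge\mathbb E[\beta_\infty(1-\beta_\infty)]>0.$$

For part 2, sufficiency follows from Proposition 3. If $L/T$ does not tend to infinity, then $L\le\lceil\alpha T\rceil$ along a subsequence, for some $\alpha\in(0,\infty)\setminus\mathcal E$. Along that subsequence,
$$\mathbb E[b_T(1-b_T)]\ge\mathbb E[b_T^\alpha(1-b_T^\alpha)]\to\mathbb E[\beta_{t^*(\alpha)}(1-\beta_{t^*(\alpha)})]>0.$$

For part 3, let $P$ and $P'$ be the laws of the reports in $S_t$ in states 1 and 0. The error probability given $\rho_1$ is $\sum_y\min\{\theta P(y),(1-\theta)P'(y)\}$. This is at most $A_t$, and by the Cauchy–Schwarz inequality it is at least $\theta(1-\theta)A_t^2$. The constants in (5) are uniform in $\rho_1$, so (F3) gives
$$-\log e(\alpha)=\Theta\big((\lambda M^2)^{t^*(\alpha)}\big).$$
By part 3 of Lemma 1, this is $\Theta(\alpha^\gamma)$. ∎
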